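\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathfrak{S}^m}
\newcommand{\PD}{\mathscr{S}^m_{++}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Flat Prior for Causal Invertible VARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations the flat prior on causal invertible vector autoregressive moving average (VARMA) models needs in order to give a proper posterior. In dimension $m\ge2$ the admissible coefficients fill a set of infinite volume, and in mixed models the Gaussian likelihood is constant along unbounded parts of that set. The available multivariate results cover autoregressions of order $p$ and require a sample size of order $mp$.

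We show that the posterior of a VARMA$(p,q)$ model is proper for almost every sample of size $n$ if and only if $n\ge 2m+1$, whatever the orders $p$ and $q$. With an inverse Wishart prior on the innovation variance the exact condition is $n\ge m$. The proof also measures the set of Schur stable matrix polynomials: its volume within radius $R$ is $R^{m(m-1)/2}$, up to logarithms, in every degree. In addition we obtain the density of the flat prior in the pre-parameters of Roy, McElroy and Linton.

The flat prior turns out to be the product of a flat prior on the stationary variance and a proper prior on the dynamics. It has one defect that no sample size repairs. In a mixed multivariate model the coefficients never have a posterior mean.

\medskip\noindent{\bf keywords}: Posterior propriety; Schur stability; Block Toeplitz matrix; Spherical function
\end{abstract}

\section{Introduction}

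This article finds the smallest sample size at which Lebesgue measure on the causal invertible VARMA models can be used as a prior. Roy, McElroy and Linton \cite{rml} list this prior first among the obvious ways to impose causality and invertibility. They set it aside, partly because it was unclear whether it gives a proper posterior, and construct unconstrained `pre-parameters' that carry proper priors. To our knowledge it has not been shown since that the flat posterior of a multivariate model with a moving average part is proper for any sample size. Nor has it been asked how the required sample size, or the size of the constraint set, depends on the orders.

For a univariate series there is little difficulty. The stable region is bounded, its volume is known \cite{piccolo,fam}, and the uniform distribution on it has a simple form in the partial autocorrelations \cite{jones}. For a vector series the region has infinite volume. Work on that case has concentrated on transformations to free parameters and on proper priors built from them \cite{ansley,rml,heaps,hjww,paulin}.

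Improper priors have been studied for vector autoregressions under the conditional likelihood, where the model is a linear regression \cite{sunni,ekvall}. The closest result is Proposition~2.2 of Ekvall and Jones \cite{ekvall}, which allows any bounded prior density on the coefficients, and hence the indicator of the causal set. For an $m$-variate VAR$(p)$ with a flat prior on all parameters it requires $n\ge (m+1)p+2m+1$ observations, counting the initial values. This argument is not available once there is a moving average part. Mixed models also have common factors, which attract posterior mass under diffuse priors even when $m=1$ \cite{kh}. In cointegration models a comparable loss of identification can make the posterior improper \cite{kvd}.

We prove that, under the exact likelihood, $2m+1$ observations are necessary and sufficient for every $p$ and $q$. This is the number needed for white noise. A trivariate VAR(12) thus needs 7 observations, where the regression argument asks for 55, and a trivariate VARMA(12,12) needs the same 7.

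Two estimates drive the proof. The first is an exact Jacobian for the block Toeplitz parameterization of \cite{rml}, which controls near common factors. The second bounds the integral of Harish-Chandra's spherical function over the Schur stable polynomials. That function is multiplicative on average, so factoring a polynomial reduces every degree to degree one. This is why the orders disappear. Proofs are in the Appendix.

\section{Flat Priors for the VARMA Process}

\subsection{Background}
We write $|g|$ for the absolute value of the determinant of a matrix, $\|\cdot\|$ for the Frobenius norm of a matrix or a list of matrices, $1_m$ for the identity, and $\PD$ for the positive definite $m\times m$ matrices. Let $\mcM_k\cong\R^{km^2}$ be the set of real monic polynomials
\[ A(z)=z^k-A_1z^{k-1}-\cdots-A_k,\qquad A=[A_1,\ldots,A_k]. \]
The roots of $A$ are the zeros $\lambda_1,\ldots,\lambda_{mk}$ of $\det A(z)$. The Schur stable set $\St_k$ consists of those $A$ whose roots lie in the open unit disc $\mathcal D$.

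The model is $\Phi(B)X_t=\Theta(B)Z_t$, with independent $Z_t\sim N(0,\Sigma)$ and
\[ \Phi(z)=1_m-\sum_{j=1}^p\Phi_jz^j,\qquad \Theta(z)=1_m+\sum_{j=1}^q\Theta_jz^j,\qquad \Psi(z)=\Phi(z)^{-1}\Theta(z). \]
We assume $p+q\ge1$. The parameter $\theta=(\Phi,\Theta,\Sigma)$ ranges over the causal invertible set $\mathfrak P$, on which $\tilde\Phi(z)=z^p\Phi(1/z)$ and $\tilde\Theta(z)=z^q\Theta(1/z)$ are Schur stable and $\Sigma\in\PD$. No identifying restriction is imposed. Let $\Gamma(0)$ be the variance of $X_t$, and let $\Gamma_{n-1}$ be the $mn\times mn$ covariance matrix of $n$ consecutive observations. The exact likelihood $\mcL(\theta;X)$ is the Gaussian density of the $m\times n$ sample $X=[X_1,\ldots,X_n]$.

\subsection{The priors}
Let $d\theta=d\Phi\,d\Theta\,d\Sigma$ be Lebesgue measure on $\mathfrak P$. We consider the priors $w(\Sigma)\,d\theta$ with
\begin{equation}\label{prior}
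w(\Sigma)=|\Sigma|^{-b/2}\exp\{-\tfrac12\tr(\Lambda\Sigma^{-1})\},\qquad b\in\R,\qquad \Lambda=0\ \text{ or }\ \Lambda\in\PD.
\end{equation}
The flat prior has $\Lambda=0$ and $b=0$. The inverse Wishart priors have $\Lambda\in\PD$ and $b>2m$. The posterior is proper when
\[ \mu(X)=\int_{\mathfrak P}\mcL(\theta;X)\,w(\Sigma)\,d\theta<\infty. \]
`Almost every sample' refers to Lebesgue measure, so such statements hold with probability one whenever the data have a density. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on quantities held fixed, such as $m,p,q,n$ and $w$.

\section{First order models}

The first order models show what to expect. A triangular matrix with a stable diagonal is stable however large its other $m(m-1)/2$ entries are. Rotating such matrices gives a subset of $\St_1$ whose volume within radius $R$ has order $R^{m(m-1)/2}$.

For a VAR(1) this infinite volume can be absorbed by a change of variables. For fixed $\Phi_1$, the Stein transformation $\Gamma(0)\mapsto\Sigma=\Gamma(0)-\Phi_1\Gamma(0)\Phi_1'$ is linear, with determinant $\prod_{i\le j}(1-\lambda_i\lambda_j)$. For fixed $\Gamma(0)$, the map $\Phi_1\mapsto P=\Gamma(0)^{-1/2}\Phi_1\Gamma(0)^{1/2}$ preserves volume, and $\Sigma$ is positive definite exactly when $P$ is a strict contraction. Hence
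\begin{equation}\label{var1}
d\Phi_1\,d\Sigma=\prod_{i\le j}(1-\lambda_i\lambda_j)\,dP\,d\Gamma(0),
\end{equation}
where $P$ ranges over a bounded set. Only the stationary variance has an improper prior.

A VARMA(1,1) has a further difficulty. Every $\Phi_1\in\St_1$ gives white noise when $\Theta_1=-\Phi_1$, so the likelihood does not decay along this ridge. As an informal guide take $m=2$. The stable matrices $\Phi_1$ of norm about $t$ have volume of order $t$. For a typical one, the matrices $\Theta_1$ that keep $\Psi$ near the identity have volume of order $t^{-2}$. The ridge should therefore carry mass of order $1/t$ at distance $t$. That is small enough for propriety and too large for a mean. The next section proves these statements for all orders.

\section{The Flat Prior for VARMA$(p,q)$}

\subsection{Lebesgue measure in the pre-parameters}
For $A\in\St_k$ and $M\in\PD$, let $Y_s$ be the causal Gaussian autoregression with coefficients $A$ and innovation variance $M$. Put $U(t)=\mathbb E\,Y_sY_{s-t}'$, and let $\underline U_t$ be the block Toeplitz covariance matrix of $(Y_s,\ldots,Y_{s-t})$. Let $C_t$ and $D_t$ be the conditional variances of $Y_s$ given the $t$ preceding and the $t$ following values, respectively. Define
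\begin{equation}\label{K}
K_t=\mathrm{Cov}(Y_s,Y_{s-t}\mid Y_{s-1},\ldots,Y_{s-t+1})\,D_{t-1}^{-1/2},\qquad P_t=C_{t-1}^{-1/2}K_t .
\end{equation}
The pre-parameters $(V_t,Q_t)$ of \cite{rml} are the polar coordinates $K_t=V_t^{1/2}Q_t$. Merging them into one free matrix is due to Heaps \cite[Section 3.3]{heaps}. The $P_t$ are the partial autocorrelation matrices of \cite{ansley}. The usual Schur complement identities give
\begin{equation}\label{schur}
C_{t-1}=M+\sum_{j=t}^kK_jK_j',\qquad |D_t|=|C_t|,\qquad |\underline U_{k-1}|=\prod_{t=1}^k|C_{t-1}|.
\end{equation}
Finally put $\Pi(A)=\prod_{1\le i\le j\le mk}(1-\lambda_i\lambda_j)$. This function is positive and bounded on $\St_k$.

\begin{thm}\label{thm:jac}
For fixed $M$, the map $A\mapsto(K_1,\ldots,K_k)$ is a diffeomorphism of $\St_k$ onto $\R^{km^2}$, and
\begin{equation}\label{jac}
dA=\Pi(A)\prod_{t=1}^k|M+V_t+\cdots+V_k|^{-m/2}\;dK_1\cdots dK_k .
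\end{equation}
When $M$ varies as well, $dA\,dM=\Pi(A)\,dP_1\cdots dP_k\,dU(0)$.
\end{thm}

The bijection is that of \cite{rml,heaps}; what we add is its Jacobian. The factor $\Pi(A)$ enters as the determinant of the generalized Stein transformation of \cite{rml}. The Jacobian gives a bound on the ridge of common factors. Set
\[ H=\max_{|z|\le1/2}\|\Psi(z)\|\ge1,\qquad \rho=2+\|\Phi\|+\|\Theta\|. \]

\begin{proposition}\label{prop:ridge}
There is $\gamma=\gamma(m,p,q)>0$ such that, for each $s\in[0,1)$,
\[ \int_{H\le\tau}\rho^s\,d\Phi\,d\Theta\lesssim\tau^{\gamma},\qquad \tau\ge1, \]
the integral being over causal invertible coefficients.
\end{proposition}

\subsection{The size of the Schur stable set}
Let $dQ$ be the Haar probability measure on $O(m)$, and let $W_{[r]}$ denote the leading $r\times r$ block of a matrix $W$. Harish-Chandra's spherical function on the invertible matrices is
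\begin{equation}\label{xi}
\Xi(g)=|g|^{(m-1)/2}\int_{O(m)}\prod_{r=1}^{m-1}\big|(Qgg'Q')_{[r]}\big|^{-1/2}\,dQ .
\end{equation}
It decays as $g$ becomes ill conditioned. The next result says that this decay cancels the growth of the stable set, up to logarithms, in every degree.

\begin{thm}\label{thm:vol}
For all $m,k\ge1$ there is $d=d(m,k)$ such that, for $R\ge2$,
\begin{equation}\label{key}
\int_{A\in\St_k,\ \|A\|\le R}\Xi(A(2))\,dA\lesssim(\log R)^d
\end{equation}
and
\begin{equation}\label{growth}
R^{m(m-1)/2}\lesssim\vol\{A\in\St_k:\|A\|\le R\}\lesssim R^{m(m-1)/2}(\log R)^d .
\end{equation}
\end{thm}

\begin{remark}
For $k=1$, \eqref{key} is a form of Harish-Chandra's estimate for orbital integrals \cite{hc}, and the exponent in \eqref{growth} is familiar from matrices with a given characteristic polynomial \cite{ems}. The new point is that the exponent stays the same as the dimension $km^2$ grows with $k$.
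\end{remark}

\subsection{Propriety of the posterior}
For real $\alpha,\beta$ put $\varphi_{\alpha,\beta}(\Sigma)=|\Sigma|^{-\alpha/2}|1_m+\Sigma|^{-(\beta-\alpha)/2}$. The two preceding estimates combine as follows.

\begin{proposition}\label{prop:main}
If $a<2$, $n\ge m$ and $n+b>2m$, then
\[ \int_{\mathfrak P}|1_{mn}+\Gamma_{n-1}|^{-1/2}\,\varphi_{a,b}(\Sigma)\,d\theta<\infty. \]
\end{proposition}

This gives the sufficiency half of our main result.

\begin{thm}\label{thm:main}
Let $w$ be as in \eqref{prior}, with either $\Lambda\in\PD$, or $\Lambda=0$ and $b<2$. If
\[ n>\max(m-1,\;2m-b), \]
the posterior is proper for almost every sample. Otherwise it is improper for every sample of full rank. In particular, for all $p$ and $q$, the exact condition is $n\ge2m+1$ under the flat prior, and $n\ge m$ when $\Sigma$ has an inverse Wishart prior.
\end{thm}

The members of \eqref{prior} left out of the theorem, which include the Jeffreys choice $|\Sigma|^{-(m+1)/2}$, have no threshold that is free of the orders.

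\begin{proposition}\label{prop:jeff}
If $m\ge2$, $\Lambda=0$, $b\ge2$ and $n\le\max(p,q)$, the posterior is improper for every sample.
\end{proposition}

\begin{remark}
The null set in Theorem~\ref{thm:main} cannot be removed. For a univariate AR(1), the flat prior and a nonzero constant sample, the marginal posterior of $\Phi_1$ behaves like $(1-\Phi_1)^{(3-n)/2}$ near one. It is improper for $n\ge5$.
\end{remark}

The product form \eqref{var1} also extends. For invertible $g$, let $g\cdot\theta=(g\Phi g^{-1},g\Theta g^{-1},g\Sigma g')$ be the parameter of the process $gX_t$. Let $\theta^\circ=L^{-1}\cdot\theta$, where $L$ is the lower Cholesky factor of $\Gamma(0)$. This is the parameter of the process standardized to unit variance.

\begin{corollary}\label{cor:prod}
There are a constant $v_{m,p,q}\in(0,\infty)$ and a probability measure $\nu$ such that
\[ d\theta=v_{m,p,q}\;d\Gamma(0)\,\nu(d\theta^\circ). \]
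\end{corollary}

\subsection{Posterior moments}

\begin{thm}\label{thm:mom}
Let $m\ge2$, $p\ge1$ and $q\ge1$, and let $w$ be as in \eqref{prior}.
\begin{enumerate}
\item[(a)] For every $n$ and every sample with $\mu(X)<\infty$ there is $c>0$ such that
\[ \Pr(\|\Phi_1\|>R,\ \|\Theta_1\|>R\mid X)\ge c/R,\qquad R\ge1. \]
Hence neither $\Phi_1$ nor $\Theta_1$ has a posterior mean.
\item[(b)] If $\Lambda\in\PD$ and $n$ is large enough, then for almost every sample $\|\Phi\|+\|\Theta\|$ has finite posterior moments of all orders $s\in(0,1)$.
\end{enumerate}
\end{thm}

\section{Computation}

Theorem~\ref{thm:jac} lets any sampler that works in the pre-parameters target the flat posterior. One takes $M=1_m$ and uses the right side of \eqref{jac} as the prior density of the free matrices $K_t$, once for $\tilde\Phi$ and once for $\tilde\Theta$. The matrices $M+V_t+\cdots+V_k$ are already at hand, and $\Pi(A)$ requires only the eigenvalues of the companion matrix.

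Theorem~\ref{thm:vol} quantifies the cost of drawing from an unconstrained prior and discarding unstable draws. Suppose the entries of $A$ are independent $N(0,\sigma^2)$. Summing \eqref{growth} over dyadic shells gives
\[ \Pr(A\in\St_k)=\sigma^{-km^2+m(m-1)/2+o(1)},\qquad\sigma\to\infty. \]

Corollary~\ref{cor:prod} supplies a normalization for comparing orders. After division by $v_{m,p,q}$, the flat priors of all orders share the single improper factor $d\Gamma(0)$, which refers to a parameter common to all the models. For $n\ge2m+1$ the resulting Bayes factors are almost surely finite and positive, for all orders at once.

\section{Discussion}

The flat prior on the causal invertible set gives a proper posterior from as few observations as it does for white noise. In mixed multivariate models, however, averages of sampled coefficients have no posterior mean to converge to. Such fits should be summarized by quantiles, or by bounded quantities such as autocorrelations.

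Three matters remain open. We have not found the exact power of the logarithm in \eqref{growth}, or a closed form for $v_{m,p,q}$. For $\Lambda=0$ and $b\ge2$ we have shown only that the required sample size must grow with the orders.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
The Yule--Walker equations
\begin{equation}\label{yw}
[U(1),\ldots,U(k)]-A\underline U_{k-1}=0,\qquad U(0)-A\underline U_{k-1}A'-M=0
\end{equation}
give a bijection, rational in both directions, between $\St_k\times\PD$ and the positive definite block Toeplitz matrices $\underline U_k$; see \cite[Theorem 4.1]{rml}. Given a positive definite $\underline U_{t-1}$, the covariance in \eqref{K} equals $U(t)$ minus a function of $\underline U_{t-1}$. Moreover $\underline U_t$ is positive definite exactly when $C_t=C_{t-1}-K_tK_t'$ is. Thus $\underline U_k$ corresponds diffeomorphically to $(M,K_1,\ldots,K_k)\in\PD\times\R^{km^2}$, with $U(0)=M+\sum K_tK_t'$. These changes of variables are triangular. Writing $dU=dU(0)\cdots dU(k)$, we get from \eqref{schur}
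\begin{equation}\label{dU}
dU=|\underline U_{k-1}|^{m/2}\,dK\,dM=|\underline U_{k-1}|^{m}\,dP\,dU(0).
\end{equation}

The Jacobian of the left sides of \eqref{yw} with respect to $(A,M)$ is block triangular, with absolute determinant $|\underline U_{k-1}|^m$. We claim that the one with respect to $U$ has absolute determinant $\Pi(A)$. The variable $U(k)$ occurs in only one block equation, with coefficient one, so both may be dropped. What remains is the linear map
\[ \mathcal T:\ (U(0),\ldots,U(k-1))\mapsto\Big(U(0)-A\underline U_{k-1}A',\ \big(U(j)-(A\underline U_{k-1})_j\big)_{j=1}^{k-1}\Big). \]
Let $\tilde A$ be the companion matrix with first block row $A$, and consider $W\mapsto W-\tilde AW\tilde A'$ on all symmetric $mk\times mk$ matrices. Its eigenvalues are $1-\lambda_i\lambda_j$, $i\le j$, so its determinant is $\Pi(A)$. As coordinates on its domain take the first block row of $W$ and the differences $W_{i+1,j+1}-W_{ij}$; this change is unimodular. The $(i+1,j+1)$ block of the image is exactly that difference. When the differences vanish, $W$ is block Toeplitz and the first block row of the image is given by $\mathcal T$. The map is therefore block triangular, with diagonal blocks $\mathcal T$ and the identity. This proves the claim.

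Implicit differentiation of \eqref{yw} now gives $dA\,dM=\Pi(A)|\underline U_{k-1}|^{-m}dU$. Both formulas follow from \eqref{dU}.
\end{proof}

We shall use repeatedly that, uniformly on $\mathfrak P$,
\begin{equation}\label{det}
|\Phi(z)|\asymp|\Theta(z)|\asymp|\Psi(z)|\asymp1\qquad\text{for }|z|\le1/2 .
\end{equation}
This holds because $\det\Phi(z)$ and $\det\Theta(z)$ are products of factors $1-\lambda z$ with $\lambda\in\mathcal D$.

\begin{lemma}\label{lem:mom}
For $M=1_m$ and $0\le s<1$, $\ \int_{\St_k}|\underline U_{k-1}|^{-m/2}(1+\|A\|^2)^{s/2}\,dA<\infty$.
\end{lemma}

\begin{proof}
Let $\psi_j$ be the coefficients of $(1_m-\sum A_jz^j)^{-1}$, with $\psi_j=0$ for $j<0$. Let $W_j$ stack $\psi_j,\ldots,\psi_{j-k+1}$, so that $\underline U_{k-1}=\sum_{j\ge0}W_jW_j'$. The matrix $W=[W_0,\ldots,W_{k-1}]$ is unit triangular, and $W_k=W\hat A$, where $\hat A$ stacks $A_k,\ldots,A_1$. Keeping the terms $j\le k$ gives
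\[ |\underline U_{k-1}|\ge|1_{mk}+\hat A\hat A'|\ge1+\|A\|^2 . \]
By \eqref{schur} and \eqref{jac} the integral is at most a constant times
\[ \int|\underline U_{k-1}|^{-m+s/2}\,dK_1\cdots dK_k\le\Big(\int_{\R^{m\times m}}|1_m+KK'|^{-m+s/2}\,dK\Big)^k . \]
The last integral is a matrix $t$ integral, finite because $m-s/2>m-1/2$ \cite[Chapter 4]{gupta}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
If $H\le\tau$, then \eqref{det} and Cramer's rule give $\|\Theta(z)^{-1}\Phi(z)\|\lesssim\tau^{m-1}$ for $|z|\le1/2$. We may therefore exchange the two polynomials and assume $p\le q$. Cauchy's estimates for $\Theta=\Phi\Psi$ give $\rho\lesssim\tau(1+\|\Phi\|)$, which settles the case $p=0$.

Let $p\ge1$ and fix $\Phi$. Write $\Theta(z/2)=\Phi(z/2)+zE(z)$ with $\deg E\le q-1$. The map $\Theta\mapsto E$ is an affine bijection with constant Jacobian. If $H\le\tau$, each column $e(z)=\sum e_jz^j$ of $E(z)$ satisfies $\|\Phi(z/2)^{-1}e(z)\|\le\tau+1$ on the unit circle. The mean square of the left side over the circle equals $\mathrm{Var}(\sum_je_j'Y_{-j})$, where $Y$ is the causal autoregression with $A_j=2^{-j}\Phi_j'$ and $M=1_m$. This is a quadratic form in $(e_0,\ldots,e_{q-1})$ with matrix $\underline U_{q-1}$. Since $C_t=1_m$ for $t\ge p$, we have $|\underline U_{q-1}|=|\underline U_{p-1}|$. Each of the $m$ columns is confined to an ellipsoid, so
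\[ \vol\{\Theta:H\le\tau\}\lesssim\tau^{qm^2}|\underline U_{p-1}|^{-m/2}. \]
Multiply by $\tau^s(1+\|\Phi\|)^s$, change variables linearly from $\Phi$ to $A$, and apply Lemma~\ref{lem:mom}.
\end{proof}

For Theorem~\ref{thm:vol} we need the following published facts. For (F1) and (F2) see \cite{hc} or \cite[Section 1.5]{bp}. Fact (F3) is the majorization principle of Herz; see \cite{chh}. Fact (F4) is from \cite[Section 5]{edelman}.
\begin{enumerate}
\item[(F1)] We have $0<\Xi\le1$ and $\Xi(g)=\Xi(g^{-1})=\Xi(cQ_1gQ_2)$ for scalars $c\ne0$ and $Q_i\in O(m)$. Also $\int\Xi(gQh)\,dQ=\Xi(g)\Xi(h)$.
\item[(F2)] For some $d_0$, the function $\Xi(N)\{\log(2+\|N\|)\}^{-d_0}$ is Lebesgue integrable over the unit upper triangular matrices $N$.
\item[(F3)] If $f_1,f_2$ are left $O(m)$-invariant and square integrable for the Haar measure $|x|^{-m}dx$ on the invertible matrices, then $\int f_1(x)f_2(gx)|x|^{-m}dx\le\Xi(g)\|f_1\|_2\|f_2\|_2$.
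\item[(F4)] Almost every real matrix equals $QTQ'$, in boundedly many ways, with $Q\in O(m)$ and $T$ block upper triangular. The diagonal blocks are real numbers or matrices $\left(\begin{smallmatrix}x&u\\-v&x\end{smallmatrix}\right)$ with $u>v>0$. The Jacobian is a constant, times $\prod(u-v)$, times the product of the distances between eigenvalues in different blocks.
\end{enumerate}
By (F1), any measure $\omega$ that is invariant under orthogonal conjugation satisfies
\begin{equation}\label{mult}
\int\Xi(gh)\,\omega(dh)=\Xi(g)\int\Xi(h)\,\omega(dh).
\end{equation}
By \eqref{xi} and (F1), $\Xi(gh)\asymp\Xi(hg)\asymp\Xi(g)$ when $h$ stays in a compact set of invertible matrices. Put $\Omega=\mathcal D\cup(-3,-2)$.

\begin{lemma}\label{lem:one}
For $R\ge2$, the integral of $\Xi(2\cdot1_m-S)$ over the real matrices $S$ with spectrum in $\Omega$ and $\|S\|\le R$ is $\lesssim(\log R)^{d_0}$.
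\end{lemma}

\begin{proof}
Apply (F4) to $2\cdot1_m-S$, treating each block pattern separately. The eigenvalues have real part in $[1,5]$ and imaginary part in $[-1,1]$, so their distances are bounded. In a $2\times2$ block put $y=uv\le1$. Then $v\le1$, $(u-v)\,du\,dv\le du\,dy$, and
\[ \begin{pmatrix}x&u\\-v&x\end{pmatrix}=\begin{pmatrix}x&0\\-v&x+y/x\end{pmatrix}\begin{pmatrix}1&u/x\\0&1\end{pmatrix}. \]
Hence $T=hN$, where $h$ is block diagonal and lies in a fixed compact set of invertible matrices, and $N$ is unit upper triangular with $\|N\|\lesssim R$. Fix the real eigenvalues and the pairs $(x,y)$, all of which range over bounded sets. The remaining variables are the $u$'s and the entries above the diagonal blocks. Their map to $N$ is injective and block triangular, with Jacobian $\asymp1$. The integral is therefore $\lesssim\int_{\|N\|\lesssim R}\Xi(N)\,dN$, and (F2) applies.
\end{proof}

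The next lemma rests on the classical construction of divisors from eigenvectors \cite{glr}.

\begin{lemma}\label{lem:prod}
(a) The map $(A,G)\mapsto AG$ from $\mcM_k\times\mcM_l$ to $\mcM_{k+l}$ has absolute Jacobian $\prod_{i,j}|\lambda_i-\zeta_j|$, where $\lambda_i$ and $\zeta_j$ are the roots of $A$ and $G$. Off a null set it is at most $2^{m(k+l)}$ to one.

(b) Almost every $F\in\mcM_k$ with at least $k$ real roots is a product $(z-S_1)\cdots(z-S_k)$ with real $S_j$.
\end{lemma}

\begin{proof}
(a) The differential is $(\dot A,\dot G)\mapsto\dot AG+A\dot G$, with $\deg\dot A<k$ and $\deg\dot G<l$. Left division by the monic $A$, with quotient and remainder, is a unimodular change of coordinates on the target. The Jacobian is therefore the determinant of the map sending $\dot A$ to the remainder of $\dot AG$. Each column of a remainder is an element of $\R^m[z]/A\,\R^m[z]$. On that space multiplication by $z$ has characteristic polynomial $\det A(z)$. Triangularizing it over $\mathbb C$ shows that the determinant is $\prod_i\det G(\lambda_i)$.

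Off a null set, $F=AG$ has simple roots. Then $\ker G(\zeta_j)=\ker F(\zeta_j)$, so the set $\{\zeta_j\}$ determines a full set of eigenvalues and eigenvectors of the companion matrix of $G$. Hence it determines $G$ and $A$.

(b) Call a monic polynomial generic if its roots are simple and the null vectors at any $m$ of them are linearly independent. Among complex polynomials this is an open condition in the Euclidean topology. It is also satisfiable. Fix distinct $\lambda_1,\ldots,\lambda_{mk}$. Choose $v_i\in\mathbb C^m$ so that any $m$ are independent and the vectors $(v_i,\lambda_iv_i,\ldots,\lambda_i^{k-1}v_i)$ form a basis of $\mathbb C^{mk}$. Both are nonempty Zariski open conditions; for the second, use each coordinate vector $k$ times. The equations $F(\lambda_i)v_i=0$ then define a generic $F$. Thus the nongeneric polynomials form a constructible set that is not dense. Such a set lies in a proper algebraic set, whose real points are null.

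Let $F(z)=\sum F_jz^j$ be real and generic, and take $m$ roots that are closed under conjugation. The matrix $S$ having these eigenvalues, with the corresponding null vectors as eigenvectors, is real and satisfies $\sum F_jS^j=0$. So $z-S$ is a right factor of $F$. For almost every $F$ all successive quotients are generic as well, because the product maps preserve null sets.

It remains to split the roots into $k$ sets of size $m$ that are closed under conjugation. If $m$ is odd, first put one real root in each set. For either parity, the unassigned roots consist of conjugate pairs and an even number of real roots, and they can be assigned two at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vol}]
For $m=1$ the set $\St_k$ is bounded and there is nothing to prove. Let $m\ge2$. A real polynomial need not have real linear factors, so we first adjoin real roots. Let $G$ range over a small closed ball in $\mcM_k$ on which all $mk$ roots are simple and lie in $(-3,-2)$; such a ball exists around a diagonal polynomial. For $A\in\St_k$ and $F=AG$ we have $\Xi(F(2))\asymp\Xi(A(2))$, and the Jacobian in Lemma~\ref{lem:prod}(a) is at least one. So the left side of \eqref{key} is $\lesssim\int_{\mathcal F}\Xi(F(2))\,dF$. Here $\mathcal F$ is the set of $F\in\mcM_{2k}$ with $\|F\|\lesssim R$, all roots in $\Omega$, and at least $mk\ge2k$ real roots.

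By Lemma~\ref{lem:prod}(b), almost every $F\in\mathcal F$ equals $(z-S_1)\cdots(z-S_{2k})$. The factors may be much larger than $F$. Let $\beta(F)$ be the infimum of $\max_j\|S_j\|$ over the real factorizations. This function is semialgebraic, so some nonzero polynomial $\sum_{i\le r}a_i(F)y^i$, with $a_r\not\equiv0$, vanishes on its graph. Cauchy's bound gives
\[ \beta(F)\le1+\max_i|a_i(F)|/|a_r(F)|. \]
For a fixed nonzero polynomial, $\vol\{\|F\|\lesssim R:|a_r(F)|\le\eta\}\lesssim R^{c_1}\eta^{c_2}$ with some $c_1,c_2>0$. Take $\eta$ to be a large negative power of $R$. It follows that $\beta(F)<R^{c_3}$ for a constant $c_3$, except on a subset of $\mathcal F$ of volume at most one. That subset contributes at most one to the integral, because $\Xi\le1$.

On the rest of $\mathcal F$ we change variables to $(S_1,\ldots,S_{2k})$. The Jacobian is a product of distances between points of $\Omega$, so it is bounded. Let $\mathcal E$ be the set of matrices with spectrum in $\Omega$ and norm at most $R^{c_3}$. It is invariant under orthogonal conjugation. By \eqref{mult} and Lemma~\ref{lem:one},
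\begin{align*}
\int_{\mathcal F}\Xi(F(2))\,dF&\lesssim1+\int_{\mathcal E^{2k}}\Xi\big((2\cdot1_m-S_1)\cdots(2\cdot1_m-S_{2k})\big)\,dS_1\cdots dS_{2k}\\
&=1+\Big(\int_{\mathcal E}\Xi(2\cdot1_m-S)\,dS\Big)^{2k}\lesssim(\log R)^{2kd_0}.
\end{align*}
This proves \eqref{key}.

By \eqref{xi}, $\Xi(g)\ge|g|^{(m-1)/2}\|g\|^{-m(m-1)/2}$. Since $|A(2)|\ge1$ on $\St_k$, the upper bound in \eqref{growth} follows from \eqref{key}.

For the lower bound fix disjoint closed intervals $I_1,\ldots,I_m\subset(1/3,1/2)$ of positive length. Consider $S=QTQ'$, with $T$ upper triangular, $T_{ii}\in I_i$, and $T_{ij}\in[0,t]$ for $i<j$. By (F4) these matrices have volume $\gtrsim t^{m(m-1)/2}$. If $k>1$, multiply $z-S$ by the polynomials in a small ball around $z^{k-1}$, whose roots have modulus below $1/8$. The products are stable and have norm $\lesssim1+t$. By Lemma~\ref{lem:prod}(a) their volume is $\gtrsim t^{m(m-1)/2}$.
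\end{proof}

The next lemma connects the likelihood with values of $\Psi$ inside the disc.

\begin{lemma}\label{lem:szego}
Put $\Delta=|1_{mn}+\Gamma_{n-1}|^{1/n}$. Uniformly on $\mathfrak P$ and for $|z|\le1/2$,
\[ |1_m+\Psi(z)\Sigma\Psi(z)^*|\lesssim\Delta,\qquad H\lesssim\Delta\,|\Sigma|^{-1/2}. \]
\end{lemma}

\begin{proof}
Add independent standard white noise to $X_t$. Then $\Delta^n$ is a product of $n$ determinants of finite-past prediction variances of the sum. Each is at least the infinite-past determinant, so the Kolmogorov--Szeg\H{o} formula \cite{wm} gives
\[ \log\Delta\ge\frac1{2\pi}\int_0^{2\pi}\log|1_m+\Psi(e^{i\omega})\Sigma\Psi(e^{i\omega})^*|\,d\omega . \]
By the Cauchy--Binet formula, on the closed disc,
\[ |1_m+\Psi(z)\Sigma\Psi(z)^*|=|\Phi(z)|^{-2}\sum_J|f_J(z)|^2, \]
where the $f_J$ are the maximal minors of $[\Phi(z),\Theta(z)\Sigma^{1/2}]$. They are polynomials of degree at most $m\max(p,q)$. The mean of $\log|\Phi|$ over the circle is zero. Hence the Mahler measure of each $f_J$, that is, its geometric mean modulus on the circle, is at most $\Delta^{1/2}$. A polynomial of degree $r$ is bounded on the disc by $2^r$ times its Mahler measure. With \eqref{det} this gives the first claim.

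For the second, use the first at $0$ and at $z$:
\[ \|\Psi(z)\|^2\le|1_m+\Sigma^{-1}|\,\tr(\Psi(z)\Sigma\Psi(z)^*)\le\frac{|1_m+\Sigma|}{|\Sigma|}\,|1_m+\Psi(z)\Sigma\Psi(z)^*|\lesssim\frac{\Delta^2}{|\Sigma|}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Choose $\eps\in(0,1/4)$ with $a+2\eps<2$ and $n+b-2\eps>2m$. Put $g=\Psi(1/2)$, $n_1=n-m+1-4\eps$ and $n_2=m-1+2\eps$. Both numbers are positive, and $n=2\eps+n_1+n_2$. By Lemma~\ref{lem:szego},
\[ \Delta^{-n/2}\lesssim H^{-\eps}|\Sigma|^{-\eps/2}\,|1_m+\Sigma|^{-n_1/2}\,|1_m+g\Sigma g'|^{-n_2/2}. \]
Since $|g|\asymp1$, this gives
\[ \Delta^{-n/2}\varphi_{a,b}(\Sigma)\lesssim H^{-\eps}\,\varphi_1(\Sigma)\,\varphi_2(g\Sigma g'),\qquad
\varphi_1=\varphi_{a+2\eps-1,\;n+b-m-2\eps},\quad\varphi_2=\varphi_{1-\eps,\;m+\eps}. \]
By the matrix beta integral \cite[Chapter 5]{gupta}, $\varphi_{\alpha,\beta}\in L^2(d\Sigma)$ when $\alpha<1$ and $\beta>m$. Both $\varphi_1$ and $\varphi_2$ meet these conditions. The map $x\mapsto xx'$ sends Haar measure to a multiple of $|\Sigma|^{-(m+1)/2}d\Sigma$. Applying (F3) to $f_i(x)=\varphi_i(xx')|x|^{(m+1)/2}$, we obtain
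\[ \int_{\PD}\Delta^{-n/2}\varphi_{a,b}(\Sigma)\,d\Sigma\lesssim H^{-\eps}\,\Xi(g). \]

It remains to integrate over the coefficients. By (F1), $\Xi(g)=\Xi(\tilde\Phi(2)^{-1}\tilde\Theta(2))$. By \eqref{mult} and \eqref{key}, the integral of $\Xi(g)$ over $\{\|\Phi\|,\|\Theta\|\le2R\}$ is therefore $\lesssim(\log R)^{d'}$ for some $d'$. Split the shell $R\le\rho<2R$ at $H=R^{1/(4\gamma)}$. Where $H$ is larger, the integral of $H^{-\eps}\Xi(g)$ is $\lesssim R^{-\eps/(4\gamma)}(\log R)^{d'}$. Where $H$ is smaller, the integrand is at most one, and Proposition~\ref{prop:ridge} with $s=1/2$ bounds the volume by a multiple of $R^{-1/4}$. Both bounds are summable over $R=2,4,8,\ldots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:jeff}]
\emph{Sufficiency.} If $\Lambda=0$ then $w=\varphi_{b,b}$, and if $\Lambda\in\PD$ then $w\lesssim\varphi_{0,b}$. By Tonelli's theorem and Proposition~\ref{prop:main},
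\begin{equation}\label{avg}
\int\mu(X)\,e^{-\|X\|^2/2}\,dX=\int_{\mathfrak P}|1_{mn}+\Gamma_{n-1}|^{-1/2}w(\Sigma)\,d\theta<\infty .
\end{equation}
So $\mu$ is finite almost everywhere.

\emph{The case $n\le2m-b$.} The map $\theta\mapsto g\cdot\theta$ has Jacobian $|g|^{m+1}$, and $\mcL(g\cdot\theta;X)=|g|^{-n}\mcL(\theta;g^{-1}X)$. Let $\mathcal O$ be a compact neighborhood of $1_m$ in $\PD$. The number
\[ c_0=\int\mathbf 1\{h\Gamma(0)h'\in\mathcal O\}\,|h|^{-m}dh \]
is positive, finite and independent of $\Gamma(0)$. Insert it in the integral defining $\mu$, and replace $\theta$ by $h^{-1}\cdot\theta$. This gives
\begin{equation}\label{J}
c_0\,\mu(X)=\int_{\Gamma(0)\in\mathcal O}J(\theta)\,d\theta,\qquad
J(\theta)=\int\mcL(\theta;hX)\,w(h^{-1}\Sigma h'^{-1})\,|h|^{n-2m-1}dh .
\end{equation}
The last integrand is $|h|^{n+b-2m-1}$ times a function that is positive and continuous on all of $\R^{m\times m}$. If $n+b\le2m$ it is not integrable across the hypersurface $\det h=0$. Hence $\mu(X)=\infty$ for every $X$.

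\emph{A boundary point.} In the remaining cases $m\ge2$. Let $j=\max(p,q)$. Define $\theta^*$ by $\Sigma^*=\mathrm{diag}(0,1,\ldots,1)$, with one of $\Phi_j,\Theta_j$ having $(1,2)$ entry one and all other coefficients zero. The coefficients are interior to the stable set. The process is
\[ X_{1,t}=Z_{2,t-j},\qquad X_{i,t}=Z_{i,t}\quad(i\ge2), \]
so $\Gamma(0)=1_m$. Near $\theta^*$ write $\Sigma=LL'$ with $L=L_0\,\mathrm{diag}(\delta,1,\ldots,1)$. Here $\delta>0$ is small, and $L_0$ is upper triangular and close to $1_m$, with $(1,1)$ entry one. Then $d\Sigma\asymp\delta\,d\delta\,dL_0$ and $|\Sigma|\asymp\delta^2$. All covariances are continuous up to $\delta=0$.

If $n\le j$, then $\Gamma_{n-1}=1_{mn}$ at $\theta^*$, so the likelihood is bounded below nearby. For $\Lambda=0$ and $b\ge2$ this gives $\mu(X)\gtrsim\int_0\delta^{1-b}d\delta=\infty$, which is Proposition~\ref{prop:jeff}.

\emph{The case $n\le m-1$.} Let $X$ have rank $n$. Substituting $h=Lx$ in \eqref{J} gives
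\[ J(\theta)=|L|^{n-m-1}\int\mcL(\theta;LxX)\,w((x'x)^{-1})\,|x|^{n-2m-1}dx . \]
Push the measure $w((x'x)^{-1})|x|^{n-2m-1}dx$ forward by the linear surjection $x\mapsto Y=xX$. The resulting density is positive at every $Y$ of rank $n$, and it is lower semicontinuous by Fatou's lemma. So for any compact set $\mathcal K$ of such $Y$,
\[ J(\theta)\gtrsim\delta^{n-m-1}\int_{\mathcal K}f_\theta\big(\mathrm{diag}(\delta,1,\ldots,1)Y\big)\,dY, \]
where $f_\theta$ is the density under $\theta$ of the random matrix $L_0^{-1}[X_1,\ldots,X_n]$.

Let $\mathcal K$ consist of the $Y$ whose second row has norm at most $r$ and whose other rows lie in a fixed closed ball of $(m-1)\times n$ matrices of rank $n$. Such a ball exists because $n\le m-1$. At $\theta^*$, the entries of the random matrix outside the second row are independent standard normals. Near $\theta^*$ their density is therefore bounded below on bounded sets. Given bounded values of them, the second row has bounded mean and variance. So for large $r$ the integral over $\mathcal K$ is bounded below near $\theta^*$. By \eqref{J}, $\mu(X)\gtrsim\int_0\delta^{n-m}d\delta=\infty$.
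\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prod}]
For a Borel set $\mathcal B$ of standardized parameters, consider the measure
\[ \mathcal O\mapsto\vol\{\theta:\Gamma(0)\in\mathcal O,\ \theta^\circ\in\mathcal B\} \]
on $\PD$. Fischer's inequality gives $|1_{mn}+\Gamma_{n-1}|\le|1_m+\Gamma(0)|^n$. So Proposition~\ref{prop:main}, with $a=b=0$ and $n=2m+1$, shows that this measure is finite on bounded sets.

The lower triangular matrices $g$ with positive diagonal act simply transitively on $\PD$ and leave $\theta^\circ$ fixed. They multiply both this measure and Lebesgue measure by $|g|^{m+1}$. By uniqueness of Haar measure the two are proportional. The constant of proportionality is a finite nonzero measure in $\mathcal B$, which we write as $v_{m,p,q}\,\nu(\mathcal B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
(a) Let $t$ be large. Consider $S=QTQ'$ with $T$ upper triangular and $T_{ii}\in I_i\subset(1/3,1/2)$ as before. Take $T_{im}\in[t,2t]$ for $i<m$, and the other entries above the diagonal in $[0,1]$. By (F4) these $S$ have volume $\gtrsim t^{m-1}$. For $|z|\le1$ the last column of $(1_m-zT)^{-1}$ is $O(t)$, and its other columns are bounded. So for fixed $\eta>0$ the matrices $E$ with
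\[ \max_{|z|\le1}\|(1_m-zS)^{-1}E\|\le\eta \]
have volume $\gtrsim t^{-m}$, since only the last row of $Q'E$ has to be of order $1/t$. Put
\[ \Phi(z)=(1_m-zS)\,G_1(z),\qquad\Theta(z)=(1_m-zS+zE)\,G_2(z). \]
Here $G_1$ and $G_2$ range over the polynomials of degree at most $p-1$ and $q-1$, respectively, with constant term $1_m$ and other coefficients of norm at most $\eta$.

On the closed disc, $\Psi(z)=1_m+O(\eta)$ and $\det(1_m-zS+zE)=\det(1_m-zS)(1+O(\eta))$, uniformly in $t$. So the characteristic polynomials of $S-E$ and $S$ differ by $O(\eta)$. For small $\eta$ the eigenvalues of $S-E$ therefore have modulus in $(1/4,3/4)$, while the roots of the reversals of $G_1$ and $G_2$ have modulus below $1/8$. The pairs $(\Phi,\Theta)$ are thus causal and invertible. By Lemma~\ref{lem:prod}(a) they fill a set of volume $\gtrsim t^{m-1}t^{-m}=1/t$.

On this set $\|\Phi_1\|$ and $\|\Theta_1\|$ exceed $t/2$. For $\Sigma$ in a small ball around $1_m$, the spectral density is bounded above and below uniformly in $t$. Hence $\mcL(\theta;X)w(\Sigma)$ is bounded below there by a positive constant that depends on $X$ but not on $t$. This proves (a).

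(b) By Lemma~\ref{lem:szego}, $\Delta^{-n/2}\lesssim H^{-n/2}|\Sigma|^{-n/4}$. The function $|\Sigma|^{-n/4}w(\Sigma)$ is integrable once $n/2+b>2m$. If also $n>2\gamma$, Proposition~\ref{prop:ridge} gives, for $0<s<1$,
\[ \int_{\mathfrak P}\rho^s\Delta^{-n/2}w(\Sigma)\,d\theta\lesssim\sum_{i\ge0}2^{-in/2}\,2^{i\gamma}<\infty . \]
As in \eqref{avg}, $\int\rho^s\mcL\,w\,d\theta$ is finite for almost every $X$. Let $s$ run through a sequence increasing to one.
\end{proof}

\end{document}
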